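# Rate-optimal adaptive mixtures for Hölder densities on a cube

Claude

*Autonomous unpublished manuscript*

**Abstract**—Priebe and Marchette proved that adaptive mixtures are $L_1$ consistent if the create rule has certain properties, but gave neither such a rule nor a rate. An explicit rule is given here. At scheduled times it splits the current terms onto a finer lattice and adds a small prior count. Between these times all weights, means and covariances follow the recursive EM update without constraints. Suppose that the density is supported in a known cube of $\mathbb R^d$, belongs to a known Hölder ball of order $\beta>0$ and, if $\beta>2$, is flat near its zeros. One schedule then attains the minimax $L_1$ rate $n^{-\beta/(2\beta+d)}$, with no logarithmic loss. A second attains the minimax uniform rate $(\log n/n)^{\beta/(2\beta+d)}$ almost surely. Each observation is used once, and $O(n^{d/(2\beta+d)}(\log n)^{d/2})$ terms are stored.

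Density estimation · Mixture model · Recursive estimation · EM algorithm · Minimax rate

## 1. INTRODUCTION

When data arrive too quickly to be stored, a density estimate must be revised from its present state and the newest observation. The adaptive mixtures of Priebe and Marchette [1, 2] do this with a normal mixture. A recursive EM rule [3] updates the parameters, and a create rule occasionally enlarges the model.

The main result of [1], Theorem 4, is strong $L_1$ consistency for a class of bounded continuous densities on the line. It assumes that the create rule waits long enough, and that it carries the estimate close to a good maximum of the likelihood. No rule with these properties is exhibited in general, and rates are studied only by simulation.

We give an explicit rule and prove that the resulting estimator converges at the best possible rate over Hölder balls of every order. The density must be supported in a known cube, and for orders above two it must satisfy a flatness condition at its zeros. The schedule depends on the Hölder order and radius, although for uniform loss the order can be selected from the data. Nothing is assumed about the likelihood surface. The price is a change in the create rule, which splits all terms at once instead of adding one term at an observation.

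The general theory of recursive EM gives convergence to stationary points in a fixed model [4]. Global results for EM treat special cases, such as well-separated components [5], or population EM on the line with known variance [6]. Particle methods with moving atoms [7] and with births and deaths [8] address optimization with a fixed kernel. Predictive recursion [9] updates only the mixing weights.

Bayesian and penalized likelihood estimators based on normal mixtures attain the Hölder rates up to logarithmic factors [10–13]. Those results allow unbounded support and adapt to the smoothness, but they use the whole sample and an exact posterior or global maximizer. Recursive kernel estimators [14] keep $n$ terms, and need signed kernels to exploit smoothness above two. One-pass basis methods can be rate optimal with little memory [15], but do not produce mixtures. Thus the rates themselves are classical. What is new, to our knowledge, is that an EM recursion with free means and covariances attains them, in one pass and without logarithmic loss.

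Section 2 defines the procedure. Section 3 proves a general error bound, and Section 4 derives the rates from it.

## 2. ADAPTIVE MIXTURES WITH SPLITTING

Let $X_1,X_2,\ldots$ be independent with a density $f$ on $\mathbb R^d$ that vanishes outside $[0,1]^d$. Write $\phi(x;\mu,\Sigma)$ for the normal density. Each term of the estimate has a label $y$, a count $N_y$, a mean $\mu_y$ and a covariance $\Sigma_y$:

$$\alpha(x)=T^{-1}\sum_yN_y\,\phi(x;\mu_y,\Sigma_y),\qquad T=\sum_yN_y.$$

*Update rule.* Given an observation $X$, put

$$\rho_y=\frac{N_y\phi(X;\mu_y,\Sigma_y)}{T\alpha(X)},\qquad \varepsilon_y=\frac{\rho_y}{N_y+\rho_y}.$$

With the old values on the right, set

$$
\begin{aligned}
N_y&\leftarrow N_y+\rho_y,\qquad \mu_y\leftarrow\mu_y+\varepsilon_y(X-\mu_y),\\
\Sigma_y&\leftarrow(1-\varepsilon_y)\Sigma_y+\varepsilon_y(1-\varepsilon_y)(X-\mu_y)(X-\mu_y)^{\top}.
\end{aligned}\tag{1}
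$$

This is online EM [4] with gain $1/(T+1)$. To first order in the gain it is Titterington's recursion [3], on which [1] is based.

*Create decision.* Choose $b\ge1$, $\ell\ge1$, $h_0\in(0,1)$, $\Gamma\ge4$, and target accuracies $\eta_k$ with

$$\eta_0=1,\qquad 2^{-b}\eta_k\le\eta_{k+1}\le\eta_k.\tag{2}$$

Define

$$h_k=2^{-k}h_0,\qquad a_k=\frac{h_k}{\sqrt{\Gamma(k+1)}},\qquad v_k=a_k^d,\qquad D_k=[-1-2^{-k/2},\,2+2^{-k/2}]^d,$$

$$U_k=\Gamma h_k^{-d}\Big(\frac{\omega_k}{\eta_k}+k+\ell\Big),\qquad n_0=0,\qquad n_{k+1}=\lceil U_k/\eta_k\rceil.\tag{3}$$

Here $\Gamma(k+1)$ is a product. *Schedule I* takes $\omega_k=1$, and *Schedule II* takes $\omega_k=k+\ell$.

Stage $k$ applies (1) to the observations $X_t$ with $n_k<t\le n_{k+1}$. We write $\alpha_t$ for the estimate just after the update by $X_t$. The terms of stage $k$ are labelled by the points $y\in a_k\mathbb Z^d\cap D_k$. Term $y$ begins the stage with mean $y$ and covariance $h_k^2I$. In stage 0 every initial count is $v_0U_0$.

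*Create rule.* At the end of stage $k$, the terms are replaced by those of stage $k+1$, with counts

$$N_{y'}=v_{k+1}\Big[U_{k+1}-U_k+\sum_yN_y\,\phi\big(y';\mu_y,\Sigma_y-h_{k+1}^2I\big)\Big].\tag{4}$$

A summand is omitted if $\Sigma_y-h_{k+1}^2I$ is not positive definite. The sum in (4) writes each old term as a mixture of narrower normals, so it leaves the density almost unchanged. The remaining part is a prior count spread evenly over $D_{k+1}$. Splitting is a familiar device in mixture fitting [16], where it is usually applied to one term at a time.

## 3. RESULTS

Write $\phi_s=\phi(\cdot;0,sI)$, $P_sF=\phi_s*F$ and $\langle u\rangle=1+|u|$. Fix an even Schwartz function $\psi$ whose Fourier transform equals 1 on $|\xi|\le1/2$ and vanishes on $|\xi|\ge1$. Let $f_k=f*h_k^{-d}\psi(\cdot/h_k)$.

We assume that $f\le L$, where $L\ge1$, and that for all $k,x,x'$,

$$\|f-f_k\|_\infty\le\kappa\eta_k,\tag{5}$$

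$$|f(x')-f(x)|\le\kappa\,(f(x)+\eta_k)\,\langle(x'-x)/h_k\rangle^b.\tag{6}$$

Section 4 verifies these conditions for Hölder densities.

In this section $C$, $c$ and the constants in $O(\cdot)$ depend only on $d,b,L$. We first take $\kappa$ small, then $h_0$ small, and then $\Gamma\ge1/\kappa$ large. Put $\delta=\sqrt\kappa$, so that $a_k/h_k\le\delta$. Within stage $k$ we drop the index $k$ and write $n=n_{k+1}$.

### Notation and elementary bounds

The unnormalized mixture will be compared with

$$W_t=U+tf\quad(n_k\le t\le n),\qquad \overline W=W_n.$$

By (2) and (3), we have $U\le n\eta\le2U$, $\;2\le U_{k+1}/U_k\le C$ and $3/2\le n_{k+2}/n_{k+1}\le C$. Hence

$$c\overline W\le W_t\le\overline W,\qquad n(f+\eta)\le2\overline W\le Cn,\qquad \sum_{i\le k}\overline W_i\le3\overline W_k,\tag{7}$$

where $\overline W_i$ denotes $\overline W$ in stage $i$. Condition (6) gives

$$|W_t(x')-W_t(x)|\le2\kappa W_t(x)\langle(x'-x)/h\rangle^b.\tag{8}$$

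Let $p=b+d+1$. For a function $F\ge0$, and for a family $(c_y)$ of nonnegative numbers indexed by $a\mathbb Z^d$, define the local averages

$$\mathcal MF(x)=\int\frac{F(x')\,dx'}{h^d\langle(x'-x)/h\rangle^p},\qquad \mathcal Mc(x)=\sum_y\frac{c_y}{h^d\langle(y-x)/h\rangle^p}.$$

Suppose $F$ is $1$, $\overline W$, $\langle(\cdot-x_0)/h\rangle^b$, or itself a local average. Then $\mathcal MF\le CF$, and also $\mathcal Mc\le CF$ for $c_y=vF(y)$. This follows from (8), from $a\le h$, and from $\langle\cdot\rangle^{-p}*\langle\cdot\rangle^{-p}\le C\langle\cdot\rangle^{-p}$.

A *kernel of scale $h$* is a function $h^{-d}\chi(\cdot/h)$, with $\chi$ in a bounded subset of the Schwartz space determined by $d,b,L$. Its convolution with $F$ is bounded by $C\mathcal M|F|$.

For $0\le\sigma\le h^2/2$, let $f_k^\sigma$ be the convolution of $f$ with the kernel whose Fourier transform is $\hat\psi(h\xi)e^{\sigma|\xi|^2/2}$. This kernel has scale $h$ and integral one. Thus $P_\sigma f_k^\sigma=f_k$, and (6) gives

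$$|f_k^\sigma(x)-f(x_0)|\le C\kappa(f(x_0)+\eta)\langle(x-x_0)/h\rangle^b.\tag{9}$$

To remove boundary effects from the analysis, we add an *auxiliary* term at each point of $a\mathbb Z^d\setminus D_k$. It has mean $y$ and covariance $h^2I$, and it is never updated. Its count is $v_0U_0$ in stage 0. In later stages its count is given by (4), with the sum taken over both actual and auxiliary terms. The actual terms are not affected.

From now on, sums run over the whole lattice. Put

$$A^\sigma=\sum_yN_y\phi(\cdot;\mu_y,\Sigma_y-\sigma I),\qquad A=A^0,\qquad r_y=\frac{N_y\phi(\cdot;\mu_y,\Sigma_y)}{A}.$$

Let $H(u)=\big(1,u,(uu^\top-I)/\sqrt2\big)$ and $H_y=H((\cdot-y)/h)$. Matrices carry the Frobenius inner product. The sufficient statistic of term $y$ is

$$S_y=N_y\int H_y\,\phi(\cdot;\mu_y,\Sigma_y)=(N_y,S_y^\circ).$$

It satisfies $S_y^\circ=0$ at the start of a stage. For an actual term, (1) adds $\rho_yH_y(X)$ to $S_y$. We also have the exact identity

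$$\int A\,r_yH_y=S_y.\tag{10}$$

Finally, with $s=h^2-\sigma$, let

$$G^\sigma=\big(\phi_s,\,-h\nabla\phi_s,\,h^2\nabla^2\phi_s/\sqrt2\big),\qquad \mathcal T^\sigma c=\sum_yc_y\cdot G^\sigma(\cdot-y).$$

Then $G^0=\phi_{h^2}H(\cdot/h)$, $\;P_\sigma\mathcal T^\sigma=\mathcal T^0$ and $|\mathcal T^\sigma c|\le C\mathcal M|c|$.

Each update and each split produces a new *state*. A state at time $t$ is *good* if

$$|S_y-(vW_t(y),0)|\le\delta vW_t(y)\quad\text{for all }y.\tag{11}$$

It is *regular* if it and all earlier states are good. The initial state is good.

### Lemmas

**Lemma 1.** In a good state, for $0\le\sigma\le h^2/2$ and $u=(x-y)/h$:

(a) $|A^\sigma-\mathcal T^\sigma S|\le C\delta\,\mathcal M|S^\circ|$ and $0\le A^\sigma\le C\overline W$;

(b) $|A-W_t|\le C\delta W_t$;

(c) $|r_y(x)H_y(x)-vG^0(x-y)|\le C\delta vh^{-d}e^{-|u|^2/4}$.

*Proof.* Write $\mu_y=y+hw$ and $\Sigma_y=h^2(I+V)$. Then $S_y^\circ=N_y\big(w,(V+ww^\top)/\sqrt2\big)$, so

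$$|w|+|V|\le C|S_y^\circ|/N_y\le C\delta.$$

Taylor expansion in $(w,V)$ gives

$$N_y\phi(x;\mu_y,\Sigma_y-\sigma I)=S_y\cdot G^\sigma(x-y)+O\big(N_y^{-1}|S_y^\circ|^2h^{-d}e^{-|u|^2/4}\big).$$

Summing over $y$ proves (a), the second bound coming from (8) and (11).

The same two bounds and a first-order expansion give

$$N_y\phi(x;\mu_y,\Sigma_y)=vW_t(x)\big[\phi_{h^2}(x-y)+O(\delta h^{-d}e^{-|u|^2/3})\big].$$

Since $\sum_yv\phi_{h^2}(x-y)=1+O(a/h)$, summation proves (b). Dividing the last display by $A(x)$ proves (c). ∎

In a regular state at time $t$, let $m_y(t)=\int f\,r_yH_y$. Define

$$M_y(t)=S_y(t)-S_y(n_k)-\sum_{s=n_k}^{t-1}m_y(s)$$

for those states of stage $k$ whose predecessors are all regular. Let $z_y=\max_t|M_y(t)|$ over these states. Let $R_k(x)=\max|A(x)-W_t(x)|$ over the regular states of stage $k$. A maximum over no states is zero. Lemma 1(b) gives $R_k\le C\delta\overline W_k$.

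**Lemma 2.** In every stage, $\mathbb Ez_y\le CvU$ for all $y$. There is an event $\Omega$, of probability at least $1-e^{-\ell}$, on which $z_y\le\kappa v\overline W(y)$ for all stages and all $y$. Under Schedule II, $\Omega$ can be chosen so that also $z_y\le vU$.

*Proof.* In a good state the auxiliary counts are at most $2vU$. On $[0,1]^d$ the auxiliary terms therefore contribute at most $CUe^{-c/h^2}$ to $A$, whereas $A\ge U/2$.

By Lemma 1(c), the actual increment of $S_y$ then differs from $r_y(X)H_y(X)$ by at most $Cvh^{-d}e^{-c/h^2}$. This also holds for auxiliary terms, whose increment is zero. Since $\eta_k\ge2^{-bk}$, these differences total at most $\kappa vU/2$ over a stage when $h_0$ is small. In the same way, $z_y\le\kappa vU/2$ for auxiliary terms.

For an actual term, the rest of $M_y$ is a stopped martingale with increments bounded by $B=Cvh^{-d}$. By Lemma 1(c), (6) and (7), its total conditional variance is at most

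$$V=Cnv^2h^{-d}(f(y)+\eta)\le Cv^2h^{-d}\overline W(y).$$

Now $\overline W\le Cn$ and $h^dU^2/n\ge\Gamma\omega_k/2$. Doob's inequality therefore gives $\mathbb Ez_y\le CvU$.

Freedman's inequality [17] bounds the probability that a coordinate of the martingale ever reaches $x$ in absolute value by $2\exp\{-x^2/(2V+2Bx/3)\}$. Thus

$$\Pr\{z_y>\kappa v\overline W(y)\}\le Ce^{-c\kappa^2h^dU}\le Ce^{-c\kappa^2\Gamma(k+\ell)},\qquad \Pr\{z_y>vU\}\le Ce^{-c\Gamma\omega_k}.$$

Stage $k$ has at most $Ch_0^{-d}2^{kd}(\Gamma(k+1))^{d/2}$ actual terms. A union bound completes the proof when $\Gamma$ is large, uniformly in $\ell\ge1$. ∎

For a fixed point $x_0$, put $\theta_t=f(x_0)/W_t(x_0)$. By (7), $0\le\theta_t\le C/n$.

**Lemma 3.** In a regular state, for every $x_0$ and $y$,

$$m_y=\theta_tS_y-\theta_tv\int G^0(x-y)(A-W_t)(x)\,dx+O\Big(\frac vn\big[\kappa U\langle(y-x_0)/h\rangle^b+\delta\mathcal MR_k(y)\big]\Big).\tag{12}$$

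Moreover, put $\zeta_y=z_y+\kappa vU+v\mathcal MR_k(y)$. Whenever $M_y(t)$ is defined,

$$|S_y^\circ(t)|\le C\zeta_y,\qquad |N_y(t)-vW_t(y)|\le C\zeta_y+C|N_y(n_k)-vW_{n_k}(y)|.\tag{13}$$

*Proof.* By (10),

$$m_y=\theta_tS_y-\theta_t\int(A-W_t)\,r_yH_y+\int(f-\theta_tW_t)\,r_yH_y.$$

Direct calculation, (6) and (7) give

$$f(x)-\theta_tW_t(x)=\frac{U(f(x)-f(x_0))}{W_t(x_0)}=O\Big(\frac{\kappa U}{n}\langle(x-x_0)/h\rangle^b\Big).$$

Lemma 1(c) now yields (12).

Next take $x_0=y$. Then (12) gives $m_y=\theta_tS_y+O\big(n^{-1}[\kappa vU+v\mathcal MR_k(y)]\big)$, while $W_{t+1}(y)-W_t(y)=\theta_tW_t(y)$. Hence $e(t)=S_y(t)-(vW_t(y),0)$ satisfies

$$e(t)=e(n_k)+\sum_{s=n_k}^{t-1}\theta_se(s)+O(\zeta_y).$$

Since $\sum_s\theta_s\le C$ over a stage, Gronwall's inequality applied to each coordinate proves (13). ∎

The middle term of (12) leads to a convolution operator. Let $K_k$ have Fourier multiplier $\lambda(h_k\xi)$, where

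$$\lambda(u)=e^{-|u|^2}\big(1+|u|^2+|u|^4/2\big).$$

This multiplier is the squared norm of the Fourier transform of $G^0$. An update will act on the error, approximately, by the factor $I+\theta_t(I-K_k)$. The next lemma shows that any product of these factors amplifies a smooth error by a bounded amount.

**Lemma 4.** Let $\Pi$ be a finite product of operators $I+\theta_s(I-K_{j(s)})$, with $j(s)\ge i$ and $\theta_s\ge0$. Suppose that $\sum_{s:j(s)=j}\theta_s\le C$ for each $j$. If $0\le\sigma\le h_i^2/4$, then

$$\Pi P_{h_i^2/2}=P_\sigma Q,$$

where $Q$ is convolution with a kernel of scale $h_i$.

*Proof.* In the variable $u=h_i\xi$, the multiplier of $Q$ is $\exp\{F(u)-\gamma|u|^2\}$, where $\gamma\in[1/8,1/4]$ and

$$F(u)=\sum_s\log\big(1+\theta_s[1-\lambda(2^{i-j(s)}u)]\big).$$

Because $0\le1-\lambda(u)\le\min(1,|u|^2)$,

$$0\le F(u)\le C\sum_{j\ge0}\min(1,4^{-j}|u|^2)\le C\log(2+|u|).$$

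All derivatives of $\lambda$ are bounded. So for each multi-index $\nu\ne0$,

$$|\partial^\nu F|\le C_\nu\sum_s\theta_s2^{(i-j(s))|\nu|}\le C'_\nu.$$

The multipliers thus form a bounded subset of the Schwartz space, and so do their inverse Fourier transforms. ∎

For each stage define

$$E_k=\kappa U_k+\mathcal Mz+\delta\,\mathcal MR_k,$$

where $\mathcal M$ and $z$ are those of stage $k$.

**Lemma 5.** In a regular state of stage $k$, for $\sigma\in\{0,h_k^2/4\}$,

$$|A^\sigma-U-tf_k^\sigma|\le C\sum_{i\le k}E_i\quad\text{on }\mathbb R^d.\tag{14}$$

In particular,

$$R_k\le C\sum_{i\le k}E_i.\tag{15}$$

*Proof.* By Lemma 1(a) and (13), for $0\le\sigma\le h^2/2$,

$$|A^\sigma-\mathcal T^\sigma S|+|\mathcal T^\sigma M|\le CE_k.\tag{16}$$

It therefore suffices to bound

$$Y^\sigma=\mathcal T^\sigma(S-M)-U-tf_k^\sigma.$$

Write $Y=Y^0=P_\sigma Y^\sigma$, and fix $x_0$. Call a function a *stage-$k$ error of size $q$* if it equals $P_{h^2/2}\,g$ for some $g$ with

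$$|g(x)|\le q\big[E_k(x)+\kappa U\langle(x-x_0)/h\rangle^b\big].$$

*Updates.* We have $Y_{t+1}-Y_t=\mathcal T^0m(t)-f_k$. Let $J(y)$ be the integral in (12), regarded as a function of $y\in\mathbb R^d$. It satisfies $|J|+h|\nabla J|\le C\mathcal MR_k$. Hence the lattice sum $\mathcal T^{h^2/2}(vJ)$ differs from

$$\int J(y)\cdot G^{h^2/2}(\cdot-y)\,dy$$

by at most $C(a/h)\mathcal MR_k\le C\delta\mathcal MR_k$. Applying $P_{h^2/2}$ to this integral gives $K(A-W_t)$. So, up to a stage-$k$ error of size $C/n$, (12) yields

$$Y_{t+1}-Y_t=\theta_t\mathcal T^0S-\theta_tK(A-W_t)-f_k.$$

The right side equals $\theta_t(I-K)Y_t$ plus

$$\theta_t(I-K)\mathcal T^0M-\theta_tK\big[A-\mathcal T^0S+t(f_k-f)\big]-\frac{U(f_k-f(x_0))}{W_t(x_0)}.$$

Each of these three terms is a stage-$k$ error of size $C/n$:

- For the first, use $\mathcal T^0=P_{h^2/2}\mathcal T^{h^2/2}$ and (16).
- For the second, use (5), (16), and the fact that $K$ is $P_{h^2/2}$ composed with a kernel of scale $h$.
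- For the third, use $f_k=P_{h^2/2}f_k^{h^2/2}$, (7) and (9).

Thus

$$Y_{t+1}=[I+\theta_t(I-K_k)]Y_t+\text{a stage-}k\text{ error of size }C/n.\tag{17}$$

*Splits.* Let primes refer to stage $k+1$, so that $h'^2=h^2/4$. If (4) were summed over all terms, the new counts would be $v'(P_{h'^2}F)(y')$, where

$$F=A^{h^2/2}+U'-U,\qquad 0\le F\le CU'/\eta.$$

For an actual new term, the sum omits the auxiliary terms. These lie at distance at least $2^{-k/2}/4$ from $D_{k+1}$, so they would contribute at most $Cv'U\exp(-c2^k/h_0^2)\le\kappa v'U$. Consequently, for all $y'$,

$$N_{y'}=v'\big[A^{h^2/4}(y')+U'-U+O(\kappa U)\big].\tag{18}$$

The product $\phi_{h'^2}(y'-w)\,\phi_{h'^2/2}(x-y')$ equals $\phi_{3h'^2/2}(x-w)$ times a normal density in $y'$ with covariance $h'^2I/3$. By Poisson summation, $v'$ times the lattice sum of that normal density is $1+O(e^{-\Gamma(k+2)})$, whatever its mean. Since $\eta\ge2^{-bk}$, for large $\Gamma$ we get

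$$\sum_{y'}N_{y'}\phi_{h'^2/2}(\cdot-y')=P_{3h'^2/2}F+O(\kappa U').$$

Now apply $P_{h'^2/2}$. The new $A$ equals $A+U'-U$, up to a stage-$(k+1)$ error of size $C$. In the new state $\mathcal T^0S=A$ and $M=0$. Up to that error, the jump in $Y$ is therefore

$$(A-\mathcal T^0S)+\mathcal T^0M+n(f_k-f_{k+1}),$$

where the first two terms refer to the old state. By (16), they form a stage-$k$ error of size $C$.

The last term is bounded by $4\kappa U$ and has spectrum in $|\xi|\le1/h'$. It is thus $P_{h'^2/2}$ applied to its own convolution with the kernel whose Fourier transform is $\hat\psi(h'\xi/2)e^{h'^2|\xi|^2/4}$. So it is a stage-$(k+1)$ error of size $C$. Poisson summation likewise shows that the initial $Y$ is a stage-0 error of size $C$.

*Summation.* Unroll (17) through all stages. Then $Y$ is a finite sum of errors, each acted on by a product of the kind in Lemma 4. For each $i\le k$, the sizes of the stage-$i$ errors add up to at most $C$.

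Apply Lemma 4, and recall that $P_\sigma$ is injective on functions of polynomial growth. It follows that $Y^\sigma$ is the sum of the corresponding functions $Qg$. Those of stage $i$ contribute at most $CE_i(x_0)$ at the point $x_0$. As $x_0$ is arbitrary, (14) follows. Taking $\sigma=0$ and using (5) gives (15). ∎

### The main theorem

**Theorem 1.** Given $d$, $b\ge1$ and $L\ge1$, there are positive constants $\kappa,h_*,C$, and for each $h_0\le h_*$ a constant $\Gamma_*$, with the following property. Let $\Gamma\ge\Gamma_*$ and $\ell\ge1$, and let $(\eta_k)$ satisfy (2). Let $f\le L$ be a density that vanishes outside $[0,1]^d$ and satisfies (5) and (6).

(a) Under either schedule, for $n_k<t\le n_{k+1}$,

$$\mathbb E\|\alpha_t-f\|_1\le C\eta_k+2e^{-\ell}.$$

(b) Under Schedule II, with probability at least $1-e^{-\ell}$,

$$\|\alpha_t-f\|_\infty+\|\alpha_t-f\|_1\le C\eta_k\qquad\text{for all }k\text{ and all }n_k<t\le n_{k+1}.$$

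*Proof.* We first show that every state is good on $\Omega$. On this event, Lemmas 1(b) and 2 give

$$E_i\le C(\kappa+\delta^2)\overline W_i\le C\kappa\overline W_i.$$

By (7), the right sides of (14) and (15) are then at most $C\kappa\overline W_k$.

Consider a split applied to a regular state. By (18), (14) with $\sigma=h^2/4$, and (9), the new counts satisfy

$$|N_{y'}-v'(U'+nf(y'))|\le C\kappa v'(U'+nf(y')).$$

The new statistics $S^\circ_{y'}$ are zero. Next consider an update applied to a regular state. We have $\zeta_y\le C\kappa v\overline W(y)$, so (13) and the bound just obtained give

$$|S_y-(vW_t(y),0)|\le C\kappa vW_t(y).$$

These constants do not depend on the stage. If $C\kappa\le\sqrt\kappa$, the successor of a regular state is therefore good, and the claim follows by induction.

We next bound $R_k$. For part (a), let $\|F\|=\sup_x\mathbb E|F(x)|$. For part (b), fix an outcome in $\Omega$ and let $\|F\|=\sup_x|F(x)|$. In both cases $\|\mathcal MF\|\le C\|F\|$. Lemma 2 gives $\|\mathcal Mz\|\le CU_i$ in stage $i$. Since $\sum_{i\le k}U_i\le2U_k$, (15) implies

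$$\frac{\|R_k\|}{U_k}\le C+C\delta\max_{i\le k}\frac{\|R_i\|}{U_i}.$$

All these quantities are finite. For small $\kappa$ we conclude that

$$\|R_k\|\le CU_k.\tag{19}$$

It remains to remove the auxiliary terms and normalize. Work on $\Omega$. The auxiliary terms contribute at most $CU$ to $A$, so

$$|T\alpha_t-tf|\le R_k+CU.$$

By (11), $T\le Cn$. Integrating Lemma 1(b) over the unit cube, where the auxiliary terms are negligible, gives $T\ge(U+t)/2\ge cn$. Outside $D=[-3,4]^d$, the mass of $\alpha_t$ is at most $Ce^{-c/h^2}\le C\eta$. Hence

$$|T-t|\le\|T\alpha_t-tf\|_1\le\int_DR_k+CU.$$

Now write

$$\alpha_t-f=\frac{T\alpha_t-tf}{T}+\frac{t-T}{T}\,f.$$

It follows that

$$\|\alpha_t-f\|_1\le\frac Cn\Big(\int_DR_k+U\Big),\qquad \|\alpha_t-f\|_\infty\le\frac Cn\big(\|R_k\|_\infty+U\big).$$

Both parts follow from (19) and $U/n\le\eta$. For (a) we also use $\|\alpha_t-f\|_1\le2$ off $\Omega$. ∎

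*Note 1:* No bound is imposed on the means or variances during the updates. The proof shows that on $\Omega$ each term stays close to its starting shape, relative to its bandwidth, so no variance collapses. In case (b), $T=t(1+O(\eta_k))$ for $k\ge1$. If $\eta_k\to0$, the gain is thus asymptotically the $1/t$ of [1].

*Note 2:* The mean update corrects $A$ by a local average of the ratio $f/A$, as in multiplicative bias reduction [18]. Identity (10) is the reason that the bias does not saturate at a fixed order of smoothness. Linearizing about a configuration that moves little is the idea of lazy training [19]. Fixing $\theta_t$ at a point $x_0$ is the classical method of frozen coefficients.

## 4. RATE ANALYSIS

To let the failure probability tend to zero without fixing the sample size, we use a doubling scheme. For $i\ge1$, start a run with $\ell=i$ on the observations after time $2^i$. Report that run for $2^{i+1}\le n<2^{i+2}$, and then discard it. Call the reported estimate $\hat\alpha_n$, where $n$ now denotes the sample size.

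At most two runs are active at any time, and the reported run has seen between $n/2$ and $n$ observations. Since $\sum_ie^{-i}<\infty$, almost surely Theorem 1(b) holds for all but finitely many runs.

### Continuous densities

**Corollary 1.** Let $f\le L$ vanish outside $[0,1]^d$ and satisfy $|f(x)-f(x')|\le w(|x-x'|)$, where $w$ is concave and increasing with $w(0+)=0$. Use Schedule II with $b=1$, $\eta_k=w(h_k)/w(h_0)$, $h_0$ small and $\Gamma$ large. Then $\hat\alpha_n\to f$ almost surely, both uniformly and in $L_1$.

*Proof.* Concavity gives (2), and also $w(h|u|)\le\langle u\rangle w(h)$. So (5) and (6) hold once $Cw(h_0)\le\kappa$. For fixed $k$, stage $k$ of run $i$ ends after $O(i)$ observations. The reported stage therefore tends to infinity, and Theorem 1(b) applies. ∎

Every continuous density with compact support has such a modulus $w$.

### Hölder densities

For $\beta>0$ put $s=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,L)$ be the class of densities $f\le L$ that vanish outside $[0,1]^d$, belong to $C^s(\mathbb R^d)$, and satisfy

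$$|\partial^\nu f(x)-\partial^\nu f(x')|\le L|x-x'|^{\beta-s}\qquad(|\nu|=s).$$

For $\beta>2$ we also require the flatness condition of Ray and Schmidt-Hieber [20]:

$$|\partial^\nu f|\le Lf^{1-|\nu|/\beta}\qquad(1\le|\nu|\le s).\tag{20}$$

Apart from the value of $L$, this restricts $f$ only near its zeros.

**Corollary 2.** Take $b=\max(1,\beta)$ and $\eta_k=2^{-\beta k}$, with $h_0$ small and $\Gamma$ large in terms of $d,\beta,L$. Then there is $C=C(d,\beta,L)$ such that the following hold.

(a) Under Schedule I, for all $n\ge4$,

$$\sup_{f\in\mathcal H(\beta,L)}\mathbb E\|\hat\alpha_n-f\|_1\le Cn^{-\beta/(2\beta+d)}.$$

(b) Under Schedule II, for each $f\in\mathcal H(\beta,L)$, almost surely for all large $n$,

$$\|\hat\alpha_n-f\|_\infty\le C(\log n/n)^{\beta/(2\beta+d)}.$$

Under either schedule, at most $Cn^{d/(2\beta+d)}(\log n)^{d/2}$ terms are stored at time $n$.

*Proof.* For $1<\beta\le2$, condition (20) holds automatically with another constant. Indeed,

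$$0\le f(x+e)\le f(x)+\nabla f(x)\cdot e+CL|e|^\beta.$$

Take $e$ opposite to $\nabla f(x)$, with $|e|=f(x)^{1/\beta}$. At a zero of $f$ the gradient vanishes.

The kernel $\psi$ has integral one and all its higher moments are zero. Taylor's formula therefore gives

$$\|f-f_k\|_\infty\le Ch_k^\beta=Ch_0^\beta\eta_k.$$

Also, for $1\le j\le s$,

$$h_k^jf^{1-j/\beta}=h_0^j\,\eta_k^{j/\beta}f^{1-j/\beta}\le h_0^j(f+\eta_k).$$

Taylor's formula and (20) now give

$$|f(x+h_ku)-f(x)|\le Ch_0^{\min(1,\beta)}(f(x)+\eta_k)\langle u\rangle^b.$$

So (5) and (6) hold for small $h_0$.

Suppose the reported run is in stage $k$ at time $n$. Then $k+\ell\le C\log n$ and $e^{-\ell}\le C/n$. Under Schedule I,

$$n/2\le n_{k+1}\le C\eta_k^{-1-d/\beta}(\eta_k^{-1}+\log n).$$

Hence

$$\eta_k\le Cn^{-\beta/(2\beta+d)}+C(\log n/n)^{\beta/(\beta+d)},$$

and the second term is of smaller order. Under Schedule II, $n/2\le C\eta_k^{-2-d/\beta}\log n$. Theorem 1 gives (a) and (b).

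A run that has reached stage $k\ge1$ has seen at least $c2^{(2\beta+d)k}$ observations. It has at most $C2^{kd}(k+1)^{d/2}$ terms, which proves the last assertion. ∎

*Note 3:* For large $L$, no estimator improves the order of either rate, even with access to the whole sample. The classical lower bounds, $cn^{-\beta/(2\beta+d)}$ in $L_1$ and $c(\log n/n)^{\beta/(2\beta+d)}$ in the uniform norm (see [21, 22]), add disjoint bumps of width $h$ and height $ch^\beta$ to a fixed density where it is bounded below. Take that density proportional to $\prod_j\exp\{-1/(x_j(1-x_j))\}$ on the unit cube. The perturbed densities then belong to $\mathcal H(\beta,L)$.

### Unknown smoothness

For uniform loss, Lepskii's method [23] removes the need to know $\beta$.

**Corollary 3.** Fix $0<\beta_1<\beta_2$, $L$, and a sample size $n\ge3$. There is a one-pass estimator, selected from $O(\log n)$ parallel runs, with the following property. For every $\beta\in[\beta_1,\beta_2]$ and $f\in\mathcal H(\beta,L)$, with probability at least $1-C/n$, its uniform error is at most $C(\log n/n)^{\beta/(2\beta+d)}$ and it has at most $Cn^{d/(2\beta+d)}(\log n)^{d/2}$ terms. Here $C=C(d,\beta_1,\beta_2,L)$.

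*Proof.* Let $b=\max(1,\beta_2)$ and $\ell=2\log n$. Consider the grid of points $\gamma=\beta_1+j/\log n$ in $[\beta_1,\beta_2]$. For each, run Schedule II with $\eta_k=2^{-\gamma k}$, and call the final estimate $\alpha^\gamma$. Put $\epsilon(\gamma)=(\log n/n)^{\gamma/(2\gamma+d)}$.

The constants in the preceding proof are uniform for $\beta\in[\beta_1,\beta_2]$. Conditions (5) and (6) persist when $\eta_k$ is increased. So, with the stated probability,

$$\|\alpha^\gamma-f\|_\infty\le C_1\epsilon(\gamma)\qquad\text{for all grid points }\gamma\le\beta.$$

Select the largest grid point $\hat\gamma$ such that $\|\alpha^{\hat\gamma}-\alpha^\gamma\|_\infty\le2C_1\epsilon(\gamma)$ for all grid points $\gamma\le\hat\gamma$.

Let $\gamma_*$ be the largest grid point not exceeding $\beta$. It passes this test, so $\hat\gamma\ge\gamma_*$ and the error is at most $3C_1\epsilon(\gamma_*)$. Since $\beta-\gamma_*\le1/\log n$, both bounds follow. ∎

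The storage used during the pass in Corollary 3 is governed by $\beta_1$, not by $\beta$.

## 5. DISCUSSION

Theorem 4 of [1] relies on the create rule to rescue the recursion from poor local maxima. With rule (4), the estimate stays with high probability in a region where the EM update is stable. Each split makes a further band of frequencies accessible before errors in that band can grow by more than a constant factor. This is why a gain of order $1/n$ suffices for the optimal rate at every order of smoothness.

The result does not contain Theorem 4 of [1], which also allows unbounded support. Here the support must be bounded, and a bound on the regularity of $f$ must be known. The creation times are scheduled, and nothing is proved about rules that add a single term at an outlying observation. The constants have not been optimized, and no simulations were run.

Three questions remain open: whether the method extends to densities with tails, whether splitting can be triggered locally by the data, and whether the factor $(\log n)^{d/2}$ in the number of terms can be removed.
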